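# Only the First and the Last Shared Weights are Crucial

Claude

*Autonomous unpublished manuscript*

## Abstract

Shalev-Shwartz, Shamir and Shammah showed that Gradient Descent can be exponentially faster when a filter is fully shared across patches than when it is not shared at all. We ask how much of the sharing is needed. In their model, and under explicit non-degeneracy conditions, we determine up to a polynomial the cost of learning with an arbitrary pattern of tied weights. It is an inverse noise stability of the outer function. The lower bound applies to noisy gradient methods on networks of any width and depth, and projected Gradient Descent on a minimal network matches it. It follows that a target learnable at polynomial cost with 99% of the filter shared is also learnable at polynomial cost with 1% shared. The two ends behave differently: untying $q$ weights can cost a factor of $2^q$, and sharing a single coordinate can reduce an exponential cost to a polynomial one.

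## 1 Introduction

A convolutional layer imposes a large number of equalities between weights. Which of them does optimization rely on?

Shalev-Shwartz, Shamir and Shammah [13] studied targets that apply one filter to $k$ disjoint Gaussian patches of dimension $d$, followed by a known outer function. Their outer functions have a low frequency term on the first patch and a high frequency term on all patches. The first term reveals the filter, and sharing carries it to the second. Gradient Descent (GD) therefore takes polynomial time with $d$ shared parameters, and exponential time with $kd$ separate ones.

Either result might extend to the architectures in between. We show that the negative result extends almost all the way, and we locate where it stops.

- **The last weights.** For a wave target of [13], every pattern with $d+q$ parameters has cost $\Omega(2^q)$ (Theorem 1). For their parity target, leaving a fraction $\delta\le 1/2$ of the filter unshared gives cost $\exp(\Theta(k\sqrt\delta))$, up to polynomial factors (Corollary 2).
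- **The first weight.** There is a target whose cost is $\Omega(2^k)$ without sharing, and polynomial once a single coordinate is shared (Theorem 2).
- **The weights in between.** No target in the model has such a jump between 1% and 99% sharing. If the cost is polynomial at 99%, then it is polynomial at 1%, and quasi-polynomial with one shared coordinate (Corollary 1).

The last item comes from our main result (Theorems 3 and 4), a formula for the cost of a general outer function under a general pattern.

Like the theory in [13], ours concerns one filter and a known outer function with a frequency one component. Lower bounds that cover all architectures assume noisy gradients. For the minimal network we also prove a lower bound with exact gradients (Theorem 5). We do not optimize the degrees of the polynomials.

Section 2 defines the model. Section 3 treats two examples with short proofs, and Section 4 gives the general result. Proofs are in the appendices.

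### 1.1 Related Work

The closest work is [13], which compares the two extreme patterns. Later comparisons of tied and untied networks also concern the extremes. They give polynomial gaps in sample complexity [9, 16], or in the speed of online SGD [5, 11, 15]. The superpolynomial separation of [10] is due to locality, and persists without sharing. Intermediate architectures have been studied empirically, for instance in [7]. We know of no earlier characterization of the cost of partial sharing.

We borrow several ideas. Lower bounds from the symmetries of a training algorithm appear in [1, 8, 9, 16]. Our Lemma 1 is a version of the bound of Abbe and Boix-Adserà [1], which builds on [4]. Maximizing over the set of directions already learnt is the idea behind leap complexity [2, 6]. Those works fix the number of directions, whereas our gaps are exponential in that number. The cosine construction goes back to [14]. A different fragility of parity learning, under perturbed initialization, was found in [3].

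## 2 Sharing Patterns and Learners

Let $k\ge2$, and let $x=(x_1,\dots,x_k)$ be standard Gaussian in $(\mathbb R^d)^k$. Norms and inner products of functions are in $L^2$. The target is
$$f(x)=g(u^\top x_1,\dots,u^\top x_k),\qquad \|u\|=1.$$
The activation and the scale of the filter are absorbed into $g$. The *mass* of a set of coordinates is the sum of $u_j^2$ over the set. We call $u$ *flat* if $u_j^2=1/d$ for all $j$.

A *pattern* $\pi$ is a partition of the weights $(l,j)\in[k]\times[d]$ into *classes*, where all members of a class have the same $j$. Each class is one parameter. Full sharing has $d$ classes, and no sharing has $kd$. A class *meets* patch $l$ if it contains some $(l,j)$. A weight is *private* if it is alone in its class. The pattern $\pi_I$ shares the coordinates in $I\subseteq[d]$ across all patches and leaves the others private.

For $s\in\{\pm1\}^\pi$, let $s\cdot x$ multiply each $x_{lj}$ by the sign of its class, and write $f^s(x)=f(s\cdot x)$.

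**Definition.** A *learner* is a randomized procedure with $T$ rounds. In round $t$ it adaptively chooses a vector valued function $\phi_t$ with $\mathbb E\|\phi_t(x)\|^2\le R^2$. It receives $\mathbb E[f(x)\phi_t(x)]+\zeta_t$, with independent $\zeta_t\sim N(0,\tau^2I)$. Finally it outputs a function $p$.

- Its *cost* is $Q=1+TR^2/\tau^2$.
- It *$\epsilon$-learns* $f$ if $\|p-f\|^2\le\epsilon$ with probability at least $1/2$.
- It *respects* $\pi$ if, for all $f\in L^2$ and $s\in\{\pm1\}^\pi$, its output on $f^s$ has the law of $p^s$, where $p$ is its output on $f$.

This covers noisy GD with the squared loss on a network $p_\theta$, since the target enters the gradient only through $\mathbb E[f\nabla p_\theta]$. If the labels are $\pm1$ with conditional mean $f(x)$, it covers any loss $\ell$, by taking $\phi=\frac12\nabla[\ell(p_\theta,1)-\ell(p_\theta,-1)]$.

Suppose the network reads $x$ through a linear first layer, with any number of channels, in which each parameter multiplies inputs from only one class. The later layers are arbitrary. Flipping the first layer parameters according to $s$ turns $p_\theta$ into $p_\theta^s$. This flip preserves the noise distribution and any independent symmetric initialization of these parameters. It also commutes with GD, momentum, weight decay and Adam. By induction on $t$, all such methods respect $\pi$. When every weight is private, this includes dense first layers.

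We use two lemmas, proved in Appendix A.

**Lemma 1.** Let $\mathcal S$ be a subgroup of $\{\pm1\}^\pi$. Suppose $f=f_0+h$, where $0<\|h\|\le1$ and $f_0^s=f_0$ for all $s\in\mathcal S$. Put $\lambda=\mathbb E_{s\in\mathcal S}|\langle h,h^s\rangle|$. Every learner that respects $\pi$ and $\frac12\|h\|^2$-learns $f$ has $Q\ge\|h\|^2/(8\lambda)$.

**Lemma 2.** Suppose $\pi$ refines $\pi'$ and has $q$ more classes. A learner that respects $\pi'$ can be turned into one that respects $\pi$, has the same cost, and has at least $2^{-q}$ times its success probability.

## 3 Two Examples with Waves

### 3.1 Hardness Result - Almost Full Sharing

**Theorem 1.** Let $u$ be flat, $b^2=d\ln(kd)$, $c\in\mathbb R$, and
$$g(z)=cz_1+\cos\Big(b\sum_l z_l\Big).$$
If $\pi$ has $d+q$ classes, every learner that respects $\pi$ and $\frac14$-learns $f$ has $Q\ge2^q/32$.

For $c=3b\sqrt k$ this is the wave target of [13], with filter $bu$. With full sharing its cost is polynomial, by Theorem 4 below after rescaling. Theorem 1 says that only $O(\log kd)$ extra parameters can be afforded, wherever they are placed. Making one coordinate private in all patches already costs $\Omega(2^k)$.

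By Lemma 2, $O(2^q)$ restarts of polynomial cost contain a successful run with constant probability. In this sense the base $2$ is exact.

### 3.2 Positive Result - One Shared Coordinate

Adding a quadratic term moves the jump to the other end.

**Theorem 2.** Let $u$ be flat, $b^2=\ln k$, and
$$g(z)=\frac13\Big[z_1+\frac1{\sqrt{2k}}\sum_l(z_l^2-1)-\cos\Big(b\sum_l z_l\Big)\Big].$$
Every learner that respects $\pi_\emptyset$ and $\frac1{36}$-learns $f$ has $Q\ge2^k/64$. With the pattern $\pi_{\{1\}}$, the GD procedure of Section 4.2 $\epsilon$-learns $f$ at cost $\mathrm{poly}(k,d,1/\epsilon)$.

The quadratic term reveals the filter at each patch only up to sign, and the wave needs all the relative signs. One shared coordinate supplies them. By Lemma 2, a coordinate is never worth more than $O(2^k)$ restarts. Both theorems are proved in Appendix B.

## 4 General Outer Functions and Patterns

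This section contains the main result. The negative part is Theorem 3 and the positive part is Theorem 4. Proofs are in Appendix C.

### 4.1 Definitions and Notation

Expand $g=\sum_{\alpha\in\mathbb N^k}\hat g_\alpha H_\alpha$ in the orthonormal Hermite basis. We assume $\|g\|\le1$ and
$$\beta:=\hat g_{e_1}^2>0,\qquad M:=\max\Big\{1,\sum_\alpha\hat g_\alpha^2|\alpha|^2\Big\}<\infty.$$
Thus $\beta$ is the weight of the frequency one component at patch 1. The sum in $M$ equals $\mathbb E\|\nabla g\|^2+\mathbb E\|\nabla^2g\|_F^2$.

For $r\in[-1,1]^k$ write $r^\alpha=\prod_l r_l^{\alpha_l}$. For $L\subseteq[k]$, write $\alpha\not\subseteq L$ if $\alpha_l>0$ for some $l\notin L$. Define
$$K(r)=\sum_\alpha\hat g_\alpha^2r^\alpha,\qquad K_L(r)=\sum_{\alpha\not\subseteq L}\hat g_\alpha^2r^\alpha.$$
These are the noise stabilities of $g$ and of $g-\mathbb E[g\mid z_L]$.

Let $\rho_l(L)$ be the mass of those $j$ for which the class of $(l,j)$ meets a patch in $L$. This is the part of filter $l$ that is known once the filters in $L$ are known. We assume
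$$\rho_0:=\min_l\rho_l(\{1\})>0.$$
Put $V(L)=K_L(\mathbf 1)$ and $\Phi(L)=K_L(\rho(L))$. The first is the variance that the patches in $L$ leave unexplained. The second is the part of it that the tied weights expose. For $0<\epsilon\le1$, define
$$\Lambda_\epsilon(\pi)=\max\Big\{\frac1{\Phi(L)}\;:\;1\in L\subseteq[k],\ V(L)\ge\epsilon\Big\},$$
with $\Lambda_\epsilon(\pi)=1$ if no such $L$ exists. We abbreviate it to $\Lambda$. Note that $1\le\Lambda<\infty$.

### 4.2 The Minimal Network and its Gradient

A vector $\theta\in\mathbb R^\pi$ defines filters $w_1,\dots,w_k$, where $w_{lj}$ is the entry of $\theta$ at the class of $(l,j)$. Let $\theta^*$ be the vector with all $w_l=u$, and let
$$\Theta=\{\theta:\|w_l\|\le1\text{ for all }l\}.$$
Every $\theta\in\Theta$ has $\|\theta\|\le\sqrt k$.

We keep the pre-activations at unit variance using independent standard Gaussians $\xi_l$:
$$Z_l=w_l^\top x_l+\sqrt{1-\|w_l\|^2}\,\xi_l,\qquad p_\theta(x)=\mathbb E_\xi\, g(Z),\qquad F(\theta)=\tfrac12\mathbb E_{x,\xi}\big(g(Z)-f(x)\big)^2.$$
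For unit filters, $F$ is the usual squared loss. For the erf parities of [13], $p_\theta$ is their network with rescaled filters, because $\mathbb E\,\mathrm{erf}(a+c\xi)=\mathrm{erf}(a/\sqrt{1+2c^2})$.

Let $v_l$ agree with $\theta^*$ on the classes meeting patch $l$ and vanish elsewhere. Then $\|v_l\|=1$ and $m_l:=w_l^\top u=\langle\theta,v_l\rangle$. Put $\gamma_l=\partial_lK(m)$.

**Lemma 3.** On $\Theta$ we have $F=K(\mathbf 1)-K(m)$, $\ \|p_\theta-f\|^2\le2F$, and
$$-\nabla F=\mathbb E[f\nabla p_\theta]=\sum_l\gamma_lv_l.$$
Moreover, $\|\nabla F\|\le M$, $\ \|\nabla^2F\|\le M$ and $\mathbb E\|\nabla p_\theta\|^2\le kdM$.

By GD we mean the projected iteration
$$\theta_0=0,\qquad\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta(\mathbb E[f\nabla p_{\theta_t}]+\zeta_t)\big),\tag{1}$$
with output $p_{\theta_T}$. With Gaussian $\zeta_t$ it is a learner with $R^2=kdM$. It respects $\pi$, since flipping the signs of $\theta$ by $s$ preserves $\Theta$ and turns $p_\theta$ into $p_\theta^s$.

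### 4.3 Hardness Result - Any Architecture

Let $\nu=\max_ju_j^2$, $\ A=\lfloor\nu^{-1/2}\rfloor$ and $W=\sum_{|\alpha|>A}\hat g_\alpha^2$. Let $\delta\ge0$ be the smallest mass of private weights among patches $2,\dots,k$.

**Theorem 3.** Assume $\nu\le2^{-8}$ and $\rho_0\ge\nu^2$. Every learner that respects $\pi$ and $\frac\epsilon2$-learns $f$ has
$$Q\ \ge\ \frac{\epsilon/8}{\Lambda^{-1/13}+We^{-\delta A/13}}.$$

For flat $u$ and $d\ge256$, the assumptions ask only that each patch share one weight with patch 1. The second term in the denominator then vanishes if $g$ has degree at most $\sqrt d$. For arbitrary $g$, it is $e^{-\Omega(\sqrt d)}$ when a constant fraction of each filter is private.

The idea is to reveal the filters in the worst set $L$ and randomize the signs of all remaining classes. A wide network can search for many of these signs at once. The next lemma shows that this gains at most a fixed root.

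**Lemma 4.** Let $s_C$ be independent uniform signs. For $i=1,\dots,n$, let $Y_i=r_i+\sum_Ca_{iC}s_C$, where
$$0\le a_{iC}\le\nu\le2^{-8},\qquad r_i\ge\nu^2,\qquad r_i+\sum_Ca_{iC}=1.$$
If $n\le\nu^{-1/2}$, then $\mathbb E\prod_i|Y_i|\le(\prod_ir_i)^{1/13}$.

The $Y_i$ may be dependent, which lets us handle arbitrary ties among the patches outside $L$.

### 4.4 Positive Result - GD on the Minimal Network

**Theorem 4.** Run (1) with
$$\eta=\frac1{2kM},\qquad T=\Big\lceil\frac{192\,k^3M^3\Lambda^3}{\beta\epsilon^2}\Big\rceil.$$
If $\sum_{t<T}\|\zeta_t\|\le B:=\beta\rho_0\epsilon/(2k\Lambda)$, then $F(\theta_T)\le3\epsilon$. Consequently, GD $6\epsilon$-learns $f$ at cost $\Lambda^{11}\cdot\mathrm{poly}(k,d,M,1/\beta,1/\rho_0,1/\epsilon)$.

Thus, whenever Theorem 3 applies and its second term is negligible, no network with the same pattern beats the minimal one by more than a polynomial.

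The proof does not track the order in which the filters are learnt. By a change of signs we may assume $u\ge0$ coordinatewise. The first step shows that the weights tied to patch 1 keep all overlaps non-negative.

**Lemma 5.** In the setting of Theorem 4, for all $t\le T$, we have $m(\theta_t)\ge0$, and $\theta_t$ is within distance $\eta B$ of the non-negative orthant.

The second step shows that in this region the gradient points towards $\theta^*$ until the loss is small. Let
$$G(\theta)=\langle-\nabla F(\theta),\theta^*-\theta\rangle=\sum_l\gamma_l(1-m_l).$$

**Lemma 6.** Suppose $\theta\in\Theta$ has $m\ge0$ and is within distance $\epsilon/(4M\Lambda)$ of the non-negative orthant. If $G(\theta)\le\beta\epsilon^2/(64kM^2\Lambda^3)$, then $F(\theta)\le2\epsilon$.

For this network, a power of $\Lambda$ is necessary even without noise, and without any condition on $\nu$ or on the degree.

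**Theorem 5.** Run (1) with $\zeta_t=0$ and $0<\eta\le1$. Then $F(\theta_t)\ge\epsilon-\Lambda^{-1/4}$ for all $t\le\frac14\sqrt{\rho_0/M}\,\Lambda^{1/4}$.

### 4.5 The Weights in Between

**Corollary 1.** Let $\pi$ satisfy the assumptions of Theorem 3, with $\delta>0$. Suppose some learner respects $\pi$ and $\frac\epsilon2$-learns $f$ at cost $Q\le\frac\epsilon{16}e^{\delta A/13}$. Let $\pi'$ be any pattern in which each patch has mass at least $\rho'>0$ tied to patch 1. Then
$$\Lambda_\epsilon(\pi')\le(16Q/\epsilon)^{13\Gamma},\qquad\Gamma=\max\{1,\ \delta^{-1}\ln(1/\rho')\}.$$

To read this, take $u$ flat, with $k$, $M$, $1/\beta$ and $1/\epsilon$ polynomial in $d$. Suppose some network sharing 99% of the coordinates learns at polynomial cost. With 1% shared, $\Gamma$ is a (large) constant. By Theorem 4, GD on the minimal network then learns at polynomial cost, with the error multiplied by 12. With one shared coordinate, $\Gamma=O(\log d)$ and the cost is $d^{O(\log d)}$.

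The last bound is tight. Take $g=\frac12(z_1+z_1\cdots z_k)$, $\ k=\lceil\log_2d\rceil$, $\ d\ge256$ and $\epsilon\le\frac14$. Then $W=0$ and $\Lambda_\epsilon(\pi_I)=4(d/|I|)^{k-1}$. This is polynomial for $|I|\ge d/100$, while for $|I|=1$ Theorem 3 gives cost $d^{\Omega(\log d)}$.

### 4.6 The Threshold for Parities

We return to the main target of [13], with their scale $b^2=12k^2/\pi^2$:
$$g(z)=\frac12\Big[\mathrm{erf}(bz_1)+\prod_l\mathrm{erf}(bz_l)\Big].$$

**Corollary 2.** Let $u$ be any unit vector, and let the coordinates outside $I$ have mass $\delta\le\frac12$. Every learner that respects $\pi_I$ and $\frac1{32}$-learns $f$ has $Q\ge\frac1{32}e^{k\sqrt\delta/5}$. GD $\epsilon$-learns $f$ at cost $e^{O(k\sqrt\delta)}\,\mathrm{poly}(k,d,1/\epsilon)$.

In this range, polynomial learnability therefore survives exactly when $\delta=O(\log^2(kd)/k^2)$.

## References

[1] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.

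[2] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.

[3] E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910.

[4] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992.

[5] L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.

[6] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

[7] G. Elsayed, P. Ramachandran, J. Shlens, S. Kornblith. Revisiting spatial invariance with low-rank local connectivity. arXiv:2002.02959.

[8] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? arXiv:2010.08515.

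[9] A. Lahoti, S. Karp, E. Winston, A. Singh, Y. Li. Role of locality and weight sharing in image-based tasks. arXiv:2403.15707.

[10] E. Malach, S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. arXiv:2010.01369.

[11] F. Mori, M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] S. Shalev-Shwartz, O. Shamir, S. Shammah. Weight sharing is crucial to succesful optimization. arXiv:1706.00687.

[14] O. Shamir. Distribution-specific hardness of learning neural networks. arXiv:1609.01037.

[15] J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420.

[16] Z. Wang, L. Wu. Theoretical analysis of inductive biases in deep convolutional networks. arXiv:2305.08404.

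[17] C. Williams. Computing with infinite networks. NIPS, 1997.

## A Proofs of Section 2

**Proof of Lemma 1.** The Gram matrix of $(h^s)_{s\in\mathcal S}$ has entries $\langle h,h^{ss'}\rangle$. Its absolute row sums equal $|\mathcal S|\lambda$, which therefore bounds its spectral norm. Hence, for every $\psi\in L^2$,
$$\mathbb E_s\langle\psi,h^s\rangle^2\le\lambda\|\psi\|^2.\tag{2}$$

Let $P_0$ and $P_s$ be the laws of the learner's randomness and answers on the targets $f_0$ and $f^s=f_0+h^s$. By the chain rule,
$$\mathrm{KL}(P_0\|P_s)=\frac1{2\tau^2}\sum_t\mathbb E_{P_0}\big\|\mathbb E_x[h^s\phi_t]\big\|^2.$$
Applying (2) to each coordinate of $\phi_t$, the average of this over $s$ is at most $\lambda Q/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{\lambda Q}/2$.

Fix an output $p$ and put $\psi=p-f_0$. If $\|p-f^s\|^2\le\|h\|^2/2$, then $\psi\ne0$ and
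$$2\langle\psi,h^s\rangle\ge\|\psi\|^2+\|h\|^2/2\ge\sqrt2\,\|\psi\|\|h\|.$$
By (2) and Markov's inequality, this holds for at most a $2\lambda/\|h\|^2$ fraction of $s$.

The learner respects $\pi$, so it succeeds on each $f^s$ with probability at least $1/2$. Comparing with $P_0$ gives
$$\tfrac12\le2\lambda/\|h\|^2+\sqrt{\lambda Q}/2.$$
If $1\le Q<\|h\|^2/(8\lambda)$, both terms on the right are below $1/4$, a contradiction. ∎

**Proof of Lemma 2.** Draw $s$ uniformly from $\{\pm1\}^\pi$. Run the given learner on $f^s$, by replacing each query $\phi$ with $\phi^s$. If it returns $p$, output $p^s$. Since $ss'$ is uniform for every fixed $s'$, the new learner respects $\pi$. With probability $2^{-q}$, the signs $s$ are constant on each class of $\pi'$. On this event the output has the original law. ∎

## B Proofs of Section 3

Both lower bounds use one calculation. Let $h(x)=\cos(w^\top x)$ with $w=b(u,\dots,u)$. Then $\frac12\le\|h\|^2\le1$ and
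$$\langle h,h^s\rangle=\tfrac12\big(e^{-\|w-s\cdot w\|^2/2}+e^{-\|w+s\cdot w\|^2/2}\big).$$
Suppose $\mathcal S$ independently flips $q$ disjoint blocks of coordinates. Suppose also that $w$ has squared norm at least $\ln n$ on each block, where $n\ge\max\{q,2\}$. If $s$ flips $i$ blocks, then $\langle h,h^s\rangle\le\frac12(n^{-2i}+n^{-2(q-i)})$. Averaging gives $\lambda\le2^{-q}(1+n^{-2})^q\le2^{1-q}$, so
$$\|h\|^2/(8\lambda)\ge2^q/32.\tag{3}$$
This ratio does not change when $h$ is rescaled.

**Proof of Theorem 1.** Exactly $d$ classes meet patch 1. Use the other $q$ classes as blocks, with $n=kd$. Their flips preserve $f_0=cu^\top x_1$. Apply Lemma 1 and (3). ∎

**Proof of Theorem 2.** Use patches $2,\dots,k$ as blocks, with $n=k$. Their flips preserve the linear and quadratic terms. The remaining term has squared norm at least $1/18$. Lemma 1 and (3) give the lower bound.

For the upper bound, $\|g\|\le1$ by the triangle inequality, $\beta=1/9$, $\ M=\mathrm{poly}(k)$ and $\rho_0=1/d$. Since
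$$\mathbb E\Big[(z_l^2-1)\cos\Big(b\sum_iz_i\Big)\Big]=-b^2e^{-kb^2/2}<0,$$
we have $\hat g_{2e_l}\ge1/(3\sqrt k)$. Every $L\ne[k]$ containing 1 thus has $\Phi(L)\ge1/(9kd^2)$. Hence $\Lambda\le9kd^2$, and Theorem 4 applies. ∎

## C Proofs of Section 4

We use Mehler's identity [12, Chapter 11]: for $|r|\le1$,
$$\mathbb E_\xi H_a(rz+\sqrt{1-r^2}\,\xi)=r^aH_a(z).$$
It implies that if $(Z_l,Z'_l)$ are independent pairs of jointly Gaussian standard variables with correlations $r_l$, then $\mathbb E[H_\alpha(Z)H_{\alpha'}(Z')]=r^\alpha\,\mathbf 1\{\alpha=\alpha'\}$.

Since $\sum\hat g_\alpha^2\le1$, Jensen's inequality gives, for $y_\alpha\ge0$ and $0<c\le1$,
$$\sum\hat g_\alpha^2y_\alpha^c\le\Big(\sum\hat g_\alpha^2y_\alpha\Big)^c,\tag{4}$$
where both sums run over the same set of indices.

### C.1 Proofs of Section 4.2

**Proof of Lemma 3.** The vector $Z$ is standard Gaussian, and $Z_l$ has correlation $m_l$ with $u^\top x_l$. Hence $\langle p_\theta,f\rangle=K(m)$ and $F=K(\mathbf 1)-K(m)$. Jensen's inequality gives $\|p_\theta-f\|^2\le2F$.

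On $[-1,1]^k$, both $\sum_l|\partial_lK|$ and $\sum_{l,l'}|\partial_l\partial_{l'}K|$ are at most $M$. The chain rule gives $-\nabla F=\sum_l\gamma_lv_l$ and the two bounds on the derivatives of $F$.

By Mehler's identity, $p_\theta=\sum_\alpha\hat g_\alpha P_{\alpha,w}$, where
$$P_{\alpha,w}(x)=\prod_l\|w_l\|^{\alpha_l}H_{\alpha_l}\big(w_l^\top x_l/\|w_l\|\big)$$
is a polynomial in $(w,x)$. Terms with different $\alpha$ lie in fixed orthogonal subspaces, and $\langle P_{\alpha,w},P_{\alpha,w'}\rangle=\prod_l(w_l^\top w'_l)^{\alpha_l}$. Differentiate this identity in $w_{lj}$ and $w'_{lj}$, set $w'=w$, and sum over $l,j$. This gives
$$\mathbb E\|\nabla_wP_{\alpha,w}\|^2\le\sum_l\big(d\alpha_l+\alpha_l(\alpha_l-1)\big)\le d|\alpha|^2.$$
So the differentiated series converges in $L^2$, uniformly on $\Theta$, and $\nabla\langle p_\theta,f\rangle=\mathbb E[f\nabla p_\theta]$. Each class has at most $k$ members, so Cauchy-Schwarz gives $\mathbb E\|\nabla_\theta p_\theta\|^2\le kdM$. ∎

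### C.2 Proofs of Section 4.3

**Proof of Lemma 4.** Let $P=\mathbb E\prod_i|Y_i|$. Since $|Y_i|\le1$, dropping factors can only increase the expectation. Call $i$ large if $r_i\ge1/2$, and small otherwise.

For large $i$,
$$0\le Y_i=1-2\sum_{C:s_C=-1}a_{iC}\le\exp\Big(-2\sum_{C:s_C=-1}a_{iC}\Big).$$
Put $y_C=\sum_{i\text{ large}}a_{iC}\le n\nu\le1$. For $y\in[0,1]$ we have $\frac12(1+e^{-2y})=e^{-y}\cosh y\le e^{-y+y^2/2}\le e^{-y/2}$. Therefore
$$P\le\prod_Ce^{-y_C/2}=\prod_{i\text{ large}}e^{-(1-r_i)/2}\le\prod_{i\text{ large}}r_i^{1/3}.\tag{5}$$
The last step uses $\ln(1/r)\le\frac32(1-r)$ on $[\frac12,1]$.

Suppose there are $n'\ge1$ small indices. Khintchine's inequality states that $\|\sum a_Cs_C\|_{L^{n'}}\le\sqrt{n'}\,(\sum a_C^2)^{1/2}$. Since $\sum_Ca_{iC}^2\le\nu$, for small $i$ we get
$$\|Y_i\|_{L^{n'}}\le r_i+\nu^{1/4}\le r_i+\min\{\tfrac14,r_i^{1/8}\}\le r_i^{1/10}.$$
To verify the last inequality, split the range of $r$.

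- On $[2^{-16},\frac12]$, the concave function $r^{1/10}-r-\frac14$ is positive at both endpoints.
- For $r\le2^{-16}$, we have $r^{9/10}+r^{1/40}\le2^{-14.4}+2^{-0.4}<1$.

Hölder's inequality now gives
$$P\le\prod_{i\text{ small}}r_i^{1/10},\tag{6}$$
which also holds if $n'=0$. Multiplying the cube of (5) by the tenth power of (6) gives $P^{13}\le\prod_ir_i$. ∎

**Proof of Theorem 3.** If $\Lambda=1$, the claim follows from $Q\ge1$. Otherwise let $L$ attain the maximum defining $\Lambda$, and put
$$h(x)=\sum_{\alpha\not\subseteq L}\hat g_\alpha H_\alpha(u^\top x_1,\dots,u^\top x_k).$$
Then $\|h\|^2=V(L)\ge\epsilon$. Let $\mathcal S$ consist of all flips of the classes that meet no patch in $L$. These preserve $f_0=f-h$, which depends only on the patches in $L$.

We have $\langle h,h^s\rangle=K_L(Y)$, where
$$Y_l=\rho_l(L)+\sum_Ca_{lC}s_C.$$
Here the sum runs over the classes flipped by $\mathcal S$, with $a_{lC}=u_j^2$ if $(l,j)\in C$, and $a_{lC}=0$ if $C$ does not meet patch $l$. For $l\in L$ we have $Y_l=\rho_l(L)=1$. For $l\notin L$ we have $\nu^2\le\rho_l(L)\le1-\delta$.

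Fix $\alpha$, and list each $Y_l$ with $l\notin L$ exactly $\alpha_l$ times. If the list has at most $A$ entries, Lemma 4 gives $\mathbb E|Y^\alpha|\le(\rho(L)^\alpha)^{1/13}$. Otherwise $|\alpha|>A$, and applying the lemma to $A$ of the entries gives $\mathbb E|Y^\alpha|\le e^{-\delta A/13}$. Summing over $\alpha$ and using (4),
$$\lambda\le\Phi(L)^{1/13}+We^{-\delta A/13}.$$
Lemma 1 completes the proof. ∎

### C.3 Proofs of Section 4.4

Throughout, $u\ge0$, so $v_l\ge0$. Whenever $m\ge0$, we have $\gamma_l\ge0$ for all $l$, and $\gamma_1\ge\beta$.

We first describe the projection. If $\theta=\Pi_\Theta(\theta')$, the KKT conditions give multipliers $\mu_l\ge0$, zero unless $\|w_l\|=1$, such that
$$\theta'_C=\Big(1+\sum_{l:\,C\text{ meets }l}\mu_l\Big)\theta_C.$$
So the projection multiplies each coordinate by a factor in $(0,1]$. Furthermore,
$$\sum_l\mu_l=\langle\theta'-\theta,\theta\rangle\le\sqrt k\,\mathrm{dist}(\theta',\Theta).$$
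If this distance is at most $1/k$, all the factors are at least $1/2$.

**Proof of Lemma 5.** We show by induction that $m(\theta_t)\ge0$ and that $\theta_t=a_t+o_t$, with $a_t\ge0$ and $\|o_t\|\le\eta\sum_{i<t}\|\zeta_i\|$. This is clear for $t=0$.

The unprojected step has length at most $\eta(M+1)\le1/k$. The projection therefore acts as a diagonal matrix $D$ with entries in $[\frac12,1]$. Set
$$a_{t+1}=D\Big(a_t+\eta\sum_l\gamma_lv_l\Big),\qquad o_{t+1}=D(o_t+\eta\zeta_t).$$
Then $a_{t+1}\ge\frac12\eta\beta v_1$, and $o_{t+1}$ satisfies the required bound. Since $\langle v_1,v_l\rangle=\rho_l(\{1\})\ge\rho_0$,
$$m_l(\theta_{t+1})\ge\tfrac12\eta\beta\rho_0-\eta B\ge0.\qquad∎$$

**Proof of Lemma 6.** Put $\sigma=\epsilon/(2M\Lambda)$ and $\gamma_*=\beta/(2k\Lambda)$, so the hypothesis reads $G\le\gamma_*\sigma^2/8$. Let $L=\{l:\gamma_l\ge\gamma_*\}$, which contains 1. Let $J$ be the set of classes meeting a patch in $L$. All terms of $G$ are non-negative, so
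$$\|(\theta-\theta^*)_J\|^2\le\sum_{l\in L}\|w_l-u\|^2\le2\sum_{l\in L}(1-m_l)\le\frac{2G}{\gamma_*}\le\frac{\sigma^2}4.$$

Fix any $l$. The classes in $J$ contribute at least $\rho_l(L)-\sigma/2$ to $m_l=\langle\theta,v_l\rangle$. The other classes contribute at least $-\sigma/2$, because $\theta$ is within $\sigma/2$ of the orthant. Thus $m_l\ge\rho_l(L)-\sigma$.

Both $m$ and $\rho(L)$ lie in $[0,1]^k$, so $m^\alpha\ge\rho(L)^\alpha-|\alpha|\sigma$ for every $\alpha$. Also $K_L(m)\le\sum_{l\notin L}m_l\gamma_l\le(k-1)\gamma_*$. Hence
$$\Phi(L)\le K_L(m)+M\sigma\le(k-1)\gamma_*+M\sigma<1/\Lambda.$$
By the definition of $\Lambda$, this forces $V(L)<\epsilon$. For $\alpha$ supported in $L$ we have $\rho(L)^\alpha=1$, and so
$$F=\sum_\alpha\hat g_\alpha^2(1-m^\alpha)\le M\sigma+V(L)\le2\epsilon.\qquad∎$$

**Proof of Theorem 4.** Write $F_t=F(\theta_t)$ and $\Delta_t=\theta_{t+1}-\theta_t$. For $y\in\Theta$, the optimality condition of the projection gives
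$$2\eta\langle-\nabla F(\theta_t)+\zeta_t,\,y-\theta_{t+1}\rangle\le\|y-\theta_t\|^2-\|y-\theta_{t+1}\|^2-\|\Delta_t\|^2.$$
Since $\|\nabla^2F\|\le1/\eta$, we also have $\langle-\nabla F(\theta_t),\Delta_t\rangle\le F_t-F_{t+1}+\|\Delta_t\|^2/(2\eta)$. Combining the two,
$$\langle-\nabla F(\theta_t),y-\theta_t\rangle\le\frac{\|y-\theta_t\|^2-\|y-\theta_{t+1}\|^2}{2\eta}+F_t-F_{t+1}+2\sqrt k\,\|\zeta_t\|.\tag{7}$$

Take $y=\theta^*$ and sum over $t<T$. Using $F_0\le1$, $\ F_T\ge0$ and $2\sqrt kB\le\epsilon$, we get
$$\sum_{t<T}G(\theta_t)\le k^2M+2\le3k^2M.$$
By the choice of $T$, some $t<T$ has $G(\theta_t)\le\beta\epsilon^2/(64kM^2\Lambda^3)$. Since $\eta B\le\epsilon/(4M\Lambda)$, Lemmas 5 and 6 give $F_t\le2\epsilon$.

Taking $y$ to be the current iterate in (7) shows that $F_{i+1}\le F_i+2\sqrt k\|\zeta_i\|$ at every step. Hence $F_T\le3\epsilon$, and $\|p_{\theta_T}-f\|^2\le6\epsilon$.

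For Gaussian noise choose $\tau=B/(2T\sqrt{kd})$. Then $\mathbb E\sum_t\|\zeta_t\|\le B/2$, so the noise condition holds with probability at least $1/2$. The cost is $1+4k^2d^2MT^3/B^2$, which has the stated form. ∎

**Proof of Theorem 5.** The case $\Lambda=1$ is trivial. Otherwise let $L$ attain $\Lambda$, and put $y_l=\rho_l(L)^{1/4}$. Without noise, $\theta_t\ge0$ for all $t$, by induction.

Let $S_t=\sum_{i<t}\sum_{l\notin L}\gamma_l(\theta_i)$. The projection only shrinks coordinates, so $(\theta_t)_C\le S_t\theta^*_C$ for every class $C$ that meets no patch in $L$. Apply Cauchy-Schwarz to the other classes. As long as $S_t\le\rho_0^{1/4}/4$, we obtain
$$m_l\le y_l^2+S_t(1-y_l^4)\le y_l^2+y_l(1-y_l)=y_l.$$
By monotonicity, Cauchy-Schwarz and (4),
$$\sum_{l\notin L}\gamma_l\le\rho_0^{-1/4}\sum_{\alpha\not\subseteq L}\hat g_\alpha^2|\alpha|y^\alpha\le\rho_0^{-1/4}\sqrt M\,\Phi(L)^{1/4}.$$
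By induction, the condition on $S_t$ holds for all $t\le\frac14\sqrt{\rho_0/M}\,\Lambda^{1/4}$. For these $t$, (4) gives
$$F(\theta_t)\ge V(L)-K_L(y)\ge\epsilon-\Lambda^{-1/4}.\qquad∎$$

### C.4 Proofs of Sections 4.5 and 4.6

**Proof of Corollary 1.** By assumption, $We^{-\delta A/13}\le\epsilon/(16Q)$. Theorem 3 then gives $\Lambda_\epsilon(\pi)\le(16Q/\epsilon)^{13}$.

The sets $L$ in the definition of $\Lambda$ do not depend on the pattern. Fix one, and put $n_\alpha=\sum_{l\notin L}\alpha_l$. Since $\rho'\ge(1-\delta)^\Gamma$, inequality (4) gives
$$\Phi_{\pi'}(L)\ge\sum_{\alpha\not\subseteq L}\hat g_\alpha^2(1-\delta)^{\Gamma n_\alpha}\ge\Big(\sum_{\alpha\not\subseteq L}\hat g_\alpha^2(1-\delta)^{n_\alpha}\Big)^\Gamma\ge\Phi_\pi(L)^\Gamma.$$
Hence $\Lambda_\epsilon(\pi')\le\Lambda_\epsilon(\pi)^\Gamma$. ∎

**Proof of Corollary 2.** By [17], for standard Gaussians $Z,Z'$ with correlation $r$,
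$$\kappa(r):=\mathbb E[\mathrm{erf}(bZ)\,\mathrm{erf}(bZ')]=\tfrac2\pi\arcsin(\omega r),\qquad\omega=\frac{2b^2}{1+2b^2}\ge1-\frac1{2k^2}.$$
For $y\in[0,1]$ we have $\sqrt{2y}\le\arccos(1-y)\le\frac\pi2\sqrt y$. Therefore, for $r\in[0,1]$,
$$1-\sqrt{1-r+\tfrac1{2k^2}}\ \le\ \kappa(r)\ \le\ 1-0.9\sqrt{1-r}.\tag{8}$$

For the lower bound, let $h$ be the product term of $f$. Then $\|h\|^2=\frac14\kappa(1)^k\ge\frac14(1-1/k)^k\ge\frac1{16}$. Let $\mathcal S$ flip the private weights of patches $2,\dots,k$, and let $X_l\le\delta\le\frac12$ be the mass flipped in patch $l$. Then
$$0\le\langle h,h^s\rangle\le\tfrac14\prod_{l\ge2}\kappa(1-2X_l).$$
The $X_l$ are independent, and by symmetry each is at least $\delta/2$ with probability at least $1/2$. By (8),
$$\lambda\le\tfrac14(1-0.45\sqrt\delta)^{k-1}\le\tfrac14e^{-k\sqrt\delta/5}.$$
Lemma 1 gives the claim.

For the upper bound, $\beta=\frac14\kappa'(0)\ge\frac18$, $\ \rho_0\ge\frac12$ and $M=\mathrm{poly}(k)$. Every Hermite term of the product involves all patches, because erf is odd. So for $1\in L\ne[k]$ we have $\Phi(L)\ge\frac14\kappa(1-\delta)^k$. By (8) and the inequality $1-t\ge e^{-3t}$ on $[0,0.8]$, we have $\kappa(1-\delta)\ge e^{-3\sqrt\delta-3/k}$. Thus $\Lambda\le4e^{3k\sqrt\delta+3}$, and Theorem 4 applies. ∎
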